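# Phase Transitions of SVRG with Biased Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi and Gunn weight the stochastic correction of SVRG by $1-\lambda$ and its snapshot gradient by $\lambda$, and recommend $\lambda=2/3$. We determine the worst-case complexity of this method for every $\lambda\in(1/2,1)$, up to logarithmic factors. On sums of $n$ convex functions with condition number $\kappa$, the best constant learning rate and epoch length cost $n+\sqrt n\,\kappa$ gradients per digit of accuracy if $\lambda\le3/5$. The cost is $n+\kappa\min\{n,\kappa\}$ if $3/5<\lambda<2/3$, and $n\kappa$ if $\lambda\ge2/3$. The transition at $3/5$ is caused by attracting cycles that exist without any noise. On nonconvex sums, every $\lambda>1/2$ makes the method as slow as gradient descent. Random epoch lengths remove the transition at $3/5$ and restore the nonconvex rate $n^{2/3}/\varepsilon$ for all $\lambda<2/3$.

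## 1 Introduction

Many learning problems take the form of a finite sum,

$$\min_{x\in\mathbb R^d}f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with $L$-smooth components. We count calls to the incremental first-order oracle (IFO), each of which returns one gradient $\nabla f_i(x)$.

Bi and Gunn [2019] introduced the weighted form of SVRG shown in Alg. 1. The weight $\lambda=1/2$ gives ordinary SVRG. A larger weight damps the stochastic term and biases the estimator towards the snapshot gradient. Their method uses fixed epochs, and we also consider random ones.

---

**Algorithm 1:** Biased SVRG $(\tilde x^0,\lambda,\eta,m,S)$

For $s=0,\dots,S-1$:

1. Set $x_0=\tilde x^s$ and $g=\nabla f(x_0)$.
2. Set $M=m$ (*fixed epochs*), or draw $M$ with $\Pr(M=j)=\frac1{m+1}(\frac m{m+1})^j$ for $j\ge0$ (*random epochs*).
3. For $t=0,\dots,M-1$, draw $i_t$ independently and uniformly from $[n]$ and set
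$$x_{t+1}=x_t-\eta\big[(1-\lambda)(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_0))+\lambda g\big].$$
4. Set $\tilde x^{s+1}=x_M$.

---

We ask how the complexity depends on $\lambda$ once $\eta$ and $m$ are tuned. A trade-off between bias and variance suggests a smooth dependence. Instead, the exponents of $n$ and $\kappa$ are step functions of $\lambda$.

**Table 1:** Complexities proved here. Strongly convex entries are per unit of $\log(1/\varepsilon)$. A tilde hides logarithms, and a dash marks a case that is not determined here.

| $\lambda$ | Strongly convex, fixed | Strongly convex, random | Nonconvex, fixed | Nonconvex, random |
|---|---|---|---|---|
| $(0,\frac12]$ | – | $O(n+\kappa)$ | – | $O(n+n^{2/3}/\varepsilon)$ |
| $(\frac12,\frac35]$ | $\tilde\Theta(n+\sqrt n\kappa)$ | $\Theta(n+\sqrt n\kappa)$ | $\Theta(n/\varepsilon)$ | $O(n+n^{2/3}/\varepsilon)$ |
| $(\frac35,\frac23)$ | $\tilde\Theta(n+\kappa\min\{n,\kappa\})$ | $\Theta(n+\sqrt n\kappa)$ | $\Theta(n/\varepsilon)$ | $O(n+n^{2/3}/\varepsilon)$ |
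| $[\frac23,1)$ | $\tilde\Theta(n\kappa)$ | $\Omega(n\kappa)$ if $\lambda>\frac23$ | $\Theta(n/\varepsilon)$ | – |

**Contributions**

- We improve the best previous strongly convex bound, $O(n\kappa)$ [Driggs *et al.*, 2022], to $\tilde O(n+\sqrt n\kappa)$ for $1/2<\lambda\le3/5$. We show that neither the rate nor the endpoint $3/5$ can be improved.
- We prove matching lower bounds in all three phases, using examples in at most two dimensions.
- With fixed epochs and $\lambda>1/2$, we show that no predetermined learning rate schedule beats gradient descent on nonconvex sums.
- We show that random epochs improve both the nonconvex and the strongly convex complexity by polynomial factors.

## 2 Preliminaries

**Definition 1.** $\mathcal F_n$ consists of the sums (1), in any dimension, with every $\nabla f_i$ $L$-Lipschitz and $f^*:=\inf f>-\infty$. In the subclass $\mathcal C_n$, every $f_i$ is convex and $f$ is $\mu$-strongly convex, with minimizer $x^*$. We write $\kappa=L/\mu$.

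**Definition 2.** Given $\lambda,\eta,m$ and the epoch rule, let $e_S$ be the supremum of $\mathbb E\|\tilde x^S-x^*\|^2/\|\tilde x^0-x^*\|^2$ over $\mathcal C_n$ and all starting points. Set

$$\rho=\inf_{S\ge1}e_S^{1/S},\qquad W=\inf_{\eta>0,\ m\ge1:\ \rho<1}\ \frac{n+2m}{\log(1/\rho)}.$$

An epoch costs $n+2m$ calls on average. Since $e_S\ge\rho^S$, guaranteeing $e_S\le\varepsilon$ takes at least $W\log(1/\varepsilon)$ calls. Since $e_{S+S'}\le e_Se_{S'}$, this count is asymptotically attained as $\varepsilon\to0$.

The following parameters are more convenient than $\lambda$ and $\eta$:

$$c=\frac{2\lambda-1}{1-\lambda},\qquad h=(1-\lambda)\eta,\qquad\tau=hm,\qquad K=L\tau.$$

The weights $\lambda=\frac12,\frac35,\frac23$ correspond to $c=0,\frac12,1$. An inner step is $x_{t+1}=x_t-hv_t$, where

$$v_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_0)+(1+c)g,\qquad u_t:=\mathbb E_tv_t=\nabla\phi(x_t),\qquad\phi:=f+c\langle g,\cdot\rangle.$$

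Here $\mathbb E_t$ averages over $i_t$. Thus an epoch runs SGD on the tilted function $\phi$. Within an epoch we condition on $x_0$ and write $G=\|g\|$ and $d_t=x_t-x_0$. The constants $C$, and those hidden in asymptotic notation, depend only on $\lambda$.

As a baseline, let every $f_i(x)$ equal $\ell x^2/2$ with $\ell\in[\mu,L]$. Then $x_M=q(\ell)x_0$, where

$$q(\ell)=(1+c)(1-h\ell)^M-c,\qquad\text{and hence}\qquad\rho\ge\mathbb E\,q(\ell)^2.\tag{2}$$

A long epoch multiplies the error by about $-c$. This explains the threshold $2/3$, but gives no sign of the other two.

## 3 Related works

Unbiased SVRG needs $O((n+\kappa)\log(1/\varepsilon))$ calls on $\mathcal C_n$ when its snapshot is a random iterate [Johnson and Zhang, 2013]. It needs $O(n+n^{2/3}/\varepsilon)$ calls to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$ on $\mathcal F_n$ [Reddi *et al.*, 2016]. Other algorithms are faster in both settings. Our lower bounds concern Alg. 1 rather than the oracle model.

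The closest work is Driggs *et al.* [2022], who study Alg. 1 as B-SVRG, with parameter $\theta=1+c$ and an additional proximal term. They obtain $O(n\kappa\log(1/\varepsilon))$ and $O(n/\varepsilon)$ in our notation. Morin and Giselsson [2022] study the corresponding bias in SAGA. Xiao *et al.* [2025] analyse a different, unbiased weighting of SVRG. Geometric epoch lengths come from Lei and Jordan [2017], and Bi and Gunn [2021] combine them with the biased estimator. Section 5 discusses the bounds stated in the two papers of Bi and Gunn.

Several of our tools have antecedents. Lemma 1 adapts the suffix averaging of Shamir and Zhang [2013] from function values to gradient vectors; see Tamizholi *et al.* [2026] for other last-iterate gradient bounds. The potential in Appendix E is of the type used by Reddi *et al.* [2016]. Drori and Shamir [2020] fit hard functions to a given learning rate schedule. Cycles are an established way to disprove convergence [Goujaud *et al.*, 2023], and convex gradient flows are known to spiral [Daniilidis *et al.*, 2010]. Our cycle uses a spiral that reverses the velocity while losing almost no speed.

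## 4 Complexity of SVRG with biased estimation

Proofs not given in this section are in the appendix.

### 4.1 Nonconvex analysis

With fixed epochs, a function can place an unrepresentative gradient at every snapshot.

**Theorem 1.** *Let $1/2<\lambda<1$, $\Delta>0$ and $S\ge1$. Fix any positive learning rates and any epoch lengths in advance; both may vary during the run. There is a sum in $\mathcal F_n$ on $\mathbb R^2$ with identical components, $f(\tilde x^0)-f^*=3\Delta/4$ and $\sup\|\nabla f\|^2\le L\Delta/(4S)$, such that every iterate $x$ of the first $S$ epochs satisfies*

$$\|\nabla f(x)\|^2\ge\frac{(2\lambda-1)^2(1-\lambda)}{4\lambda}\cdot\frac{L\Delta}S.$$

Hence, for $\varepsilon\le L\Delta/C$, reaching $\|\nabla f\|^2\le\varepsilon$ takes $\Omega(nL\Delta/\varepsilon)$ calls. The choice $m=1$, which is gradient descent, attains this order.

### 4.2 Strongly convex analysis

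The gradient at the last iterate tilts the whole of the next epoch, so we must control it accurately. The following lemma controls both its length and its direction. Write $H=\sum_{k=1}^m1/k$.

**Lemma 1.** *Let $\phi$ be convex and $L$-smooth. Continue an epoch for one extra step, and put*

$$B^2=\max_{t\le m}\mathbb E\|v_t\|^2,\quad\mathcal E=2HhLB^2,\quad U=\frac1m\sum_{t<m}u_t,\quad Q=\frac1m\sum_{t<m}\mathbb E\|u_t\|^2.$$

*Then $\mathbb E\|u_t\|^2\le\|u_0\|^2+\mathcal E$ for all $t\le m$, and*

$$\mathbb E\|u_m\|^2+\frac1{2H}\mathbb E\|u_m-U\|^2\le Q+\mathcal E.\tag{3}$$

*Proof.* Let $U_k$ and $Q_k$ be the averages of $u_t$ and of $\mathbb E\|u_t\|^2$ over $s\le t\le m$, where $s=m-k$. Convexity and smoothness give

$$-\mathbb E\langle u_s,U_k\rangle\le\frac{\mathbb E[\phi(x_{m+1})-\phi(x_s)]}{h(k+1)}\le-Q_k+\frac{hLB^2}2.$$

Expanding the inner product and using $\mathbb E\|U_k\|^2\le Q_k$, we get

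$$Q_k+\mathbb E\|U_k-u_s\|^2\le\mathbb E\|u_s\|^2+hLB^2.\tag{4}$$

For $k\ge1$ we have $U_k-u_s=k(U_{k-1}-U_k)$ and $Q_k-\mathbb E\|u_s\|^2=k(Q_{k-1}-Q_k)$. Therefore

$$Q_{k-1}-Q_k+k\,\mathbb E\|U_{k-1}-U_k\|^2\le hLB^2/k.$$

Sum over $k=1,\dots,m$ and apply Cauchy–Schwarz:

$$\mathbb E\|u_m\|^2-Q_m+H^{-1}\mathbb E\|u_m-U_m\|^2\le\mathcal E/2.\tag{5}$$

Now $u_m-U_m=\frac m{m+1}(u_m-U)$ and $\mathbb E\|u_m\|^2-Q_m=\frac m{m+1}(\mathbb E\|u_m\|^2-Q)$. Multiplying (5) by $(m+1)/m\le2$ gives (3). Combining (5) with (4) at $k=m$ gives $\mathbb E\|u_m\|^2\le\|u_0\|^2+\mathcal E$, and the same argument applies to every shorter horizon. □

The lemma yields two convergence regimes.

**Theorem 2.** *Let $f\in\mathcal C_n$, use fixed epochs, and put $\delta=HhL(1+2\min\{K,2\kappa\})$.*

*(a) Let $0\le c\le\frac12$ and $\gamma=\frac14-c^2+\frac{2c^2}{2H+3}$. If $\delta\le\gamma/24$, then $V=f-f^*+\frac\tau4\|\nabla f\|^2$ satisfies*

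$$\mathbb EV(x_m)\le\Big(1-\frac\gamma2\min\{1,\mu\tau\}\Big)V(x_0).$$

*(b) Let $0\le c<1$. If $\delta\le(1-c)^2/160$ and $\mu\tau\ge16/(1-c)^2$, then*

$$\mathbb E\|\nabla f(x_m)\|^2\le\Big(\frac{1+c}2\Big)^2\|\nabla f(x_0)\|^2.$$

Both parts require a small learning rate. The next theorem shows that such a restriction is necessary for every $\lambda>1/2$, because noise in one snapshot gradient becomes drift throughout the following epoch.

**Theorem 3.** *Let $c>0$ and use either epoch rule. There is $C$ such that, if $hL\le2$ and $hL\min\{K,\kappa,n\}\ge C$, some sum in $\mathcal C_n$ on $\mathbb R^2$ and some $\tilde x^0\ne x^*$ satisfy*

$$\mathbb E\|\tilde x^S-x^*\|^2\ge2^{S-1}\|\tilde x^0-x^*\|^2\qquad\text{for all }S.$$

For $\lambda>3/5$, Theorem 2 covers only long epochs. Epochs of intermediate length can fail even without noise.

**Theorem 4.** *Let $\frac12<c<1$ and use fixed epochs. There is $C$ such that, if $hL\le2$ and $C\le K\le\kappa/C$, some sum in $\mathcal C_n$ on $\mathbb R^2$ with identical components has an attracting cycle of two distinct snapshots.*

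### 4.3 Random epochs and the combined result

A snapshot taken at a random time has a gradient that is typical of the epoch. This defeats the examples of Theorems 1 and 4.

**Theorem 5.** *Use random epochs and let $0<\lambda<2/3$, so that $|c|<1$.*

*(a) Let $f\in\mathcal F_n$, $m=n$ and $hL=n^{-2/3}/4$. Run the first epoch with $c=0$ and the same $h$. Then*

$$\frac1S\sum_{s=1}^S\mathbb E\|\nabla f(\tilde x^s)\|^2\le\frac{8L(f(\tilde x^0)-f^*)}{(1-c^2)\,n^{1/3}S}.$$

*(b) On $\mathcal C_n$, $W=O(n+\sqrt n\kappa)$.*

*(c) If also $\lambda\le1/2$, then $W=O(n+\kappa)$.*

Together these theorems give the main result.

**Corollary 1.** *Let $n,\kappa\ge C$. With fixed epochs, $W$ satisfies the following bounds, up to constant factors.*

| Weight | Lower bound | Upper bound |
|---|---|---|
| $\frac12<\lambda<\frac35$ | $n+\sqrt n\kappa$ | $n+\kappa\sqrt{n\log n}$ |
| $\lambda=\frac35$ | $n+\sqrt n\kappa$ | $n\log n+\sqrt n\kappa\log^2n$ |
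| $\frac35<\lambda<\frac23$ | $n+\kappa\min\{n,\kappa\}$ | $n+\kappa\min\{n,\kappa\log\kappa\}$ |
| $\lambda=\frac23$ | $n\kappa/\log\kappa$ | $n\kappa$ |
| $\frac23<\lambda<1$ | $n\kappa$ | $n\kappa$ |

*With random epochs, $W=\Theta(n+\sqrt n\kappa)$ for $\frac12<\lambda<\frac23$, and $W=\Omega(n\kappa)$ for $\lambda>\frac23$.*

For example, at $\kappa=n^{3/4}$ unbiased SVRG costs $n$, while the three fixed-epoch phases cost $n^{5/4}$, $n^{3/2}$ and $n^{7/4}$, up to logarithms.

## 5 Application

We apply the results to the settings proposed in earlier work.

**The weight $2/3$.** Bi and Gunn [2019] use this weight in the biased stage of ISVRG⁺. By Corollary 1, Alg. 1 with this weight gains at most a factor $O(\log\kappa)$ over gradient descent on $\mathcal C_n$. On $\mathcal F_n$, Theorem 1 gives $\|\nabla f\|^2\ge L\Delta/(72S)$ at every iterate. Their Theorem 7 asserts a bound $O(1/\sqrt T)$ after $T$ inner steps, for any epoch length. Taking $S=1$ and $m=T\to\infty$ shows that it cannot hold as stated for an output chosen among the iterates.

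**The weight $5/8$.** Bi and Gunn [2021] use this weight with geometric epochs. It lies in $(3/5,2/3)$, where the epoch rule matters: at $\kappa=n$, Alg. 1 costs $\Theta(n^{3/2})$ with random epochs and $\Theta(n^2)$ with fixed ones. That paper states nonconvex bounds with no restriction at $\lambda=2/3$. Such a restriction is needed, since (2) gives divergence for $\lambda>2/3$ and large $K$.

**Mini-batches.** Driggs *et al.* [2022] remark that mini-batching should reduce the dependence of B-SVRG on $n$ to $n^{2/3}$. The example in Theorem 1 has identical components, so mini-batching cannot do this on nonconvex sums with fixed epochs and fixed $\theta>1$.

## 6 Discussion

Each transition has its own cause. Above $1/2$, noise is converted into drift. Above $3/5$, a convex function can reverse the gradient just before the snapshot is taken. Above $2/3$, long epochs overshoot even on quadratics.

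The strongly convex results concern constant learning rates and mean-square error. Their constants are not optimized, and the one in Theorem 3 is very large. We have not closed the logarithmic gaps, nor determined $W$ for fixed epochs with $\lambda\le1/2$ or for random epochs with $\lambda=2/3$.

## Appendix

Symbols introduced within a proof are local to it.

### A Proof of Theorem 1

Define $p,\beta>0$ by

$$p^2=\frac{L\Delta}{(2+c)^2S},\qquad\beta^2=\frac{c^2p^2}{4(1+c)}.$$

For points $0=X_0<\dots<X_S$ to be chosen, let

$$F(y,z)=\psi(y)+\beta z,\qquad\psi(0)=0,\qquad\psi'(y)=\min\Big\{\frac{cp}2,\ -p+\frac L2\min_s|y-X_s|\Big\}.$$

Start at the origin. If the snapshot has first coordinate $X_s$, a step of size $h_t=(1-\lambda)\eta_t$ on $F$ increases $y$ by

$$h_t(cp-\psi'(y))\in[h_tcp/2,\ h_t(1+c)p].$$

We choose the $X_s$ successively so that each epoch ends at the next one. Given $X_s$ and a trial value $X>X_s$, run the epoch with the inner minimum taken over $\{X_s,X\}$. Its endpoint is continuous in $X$ and lies in $X_s+[\tau_scp/2,\tau_s(1+c)p]$, where $\tau_s$ is the sum of its step sizes. So some $X$ in this interval equals its own endpoint, and we call it $X_{s+1}$. The iterates stay in $[X_s,X_{s+1}]$, where the other points do not affect $\psi'$.

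The integral of $cp/2-\psi'\ge0$ over each such interval is at most $2(1+c/2)^2p^2/L=\Delta/(2S)$. After steps of total size $\theta$, we have $y\ge\theta cp/2$ and $z=-\theta(1+c)\beta$. Hence at every iterate

$$F\ge\theta c^2p^2/4-\Delta/2-\theta(1+c)\beta^2=-\Delta/2.$$

Let every $f_i$ equal $f=\chi\circ F$, where $\chi(0)=0$ and $\chi'(r)=\min\{1,\max\{0,2+2r/\Delta\}\}$. Then $f^*=-3\Delta/4$. Everywhere we have $\|\nabla F\|^2\le(1+c/2)^2p^2=L\Delta/(4S)$, so $\nabla f$ has Lipschitz constant at most $\frac L2+\frac2\Delta\cdot\frac{L\Delta}{4S}\le L$.

Since $\nabla f=\nabla F$ wherever $F\ge-\Delta/2$, the runs on $f$ and $F$ coincide. Along them $\|\nabla f\|^2\ge\beta^2$, which is the stated bound. □

### B Proof of Theorem 2

**The noise term.** In both parts $\delta\le1/4$, so $hL\le1$. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Cocoercivity of each $\nabla f_i$ gives

$$\mathbb E_t\|\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_0)\|^2\le L\langle u_t-u_0,d_t\rangle,\qquad\mathbb E_t\|v_t\|^2\le\|u_t\|^2+L\langle u_t-u_0,d_t\rangle.\tag{6}$$

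The first inequality and strong convexity imply $\mathbb E_t\|d_{t+1}+hu_0\|^2\le(1-h\mu)\|d_t\|^2$. Thus $\|d_{t+1}\|_2\le(1-h\mu/2)\|d_t\|_2+h\|u_0\|$, and so

$$L\|d_t\|_2\le\min\{K,2\kappa\}\|u_0\|\qquad(t\le m).$$

By (6) and Lemma 1, $B^2\le(1+2\min\{K,2\kappa\})(\|u_0\|^2+\mathcal E)$. Equivalently, $\mathcal E\le2\delta(\|u_0\|^2+\mathcal E)$. Since $\|u_0\|=(1+c)G\le2G$, we obtain

$$\mathcal E\le16\delta G^2.$$

Smoothness also gives

$$\mathbb E\phi(x_m)-\phi(x_0)\le\tau(-Q+\mathcal E/4).\tag{7}$$

**Part (a).** We have $\mathbb Ed_m=-\tau\mathbb EU$ and $\nabla f(x_m)=u_m-cg$. By (7),

$$\frac{\mathbb EV(x_m)-V(x_0)}\tau\le-Q+\frac{\mathcal E}4+\mathbb E\langle cg,U\rangle+\frac14\mathbb E\|u_m-cg\|^2-\frac{G^2}4.$$

Substitute the identities

$$2\langle cg,U\rangle=\|U\|^2+c^2G^2-\|cg-U\|^2,\qquad\|u_m-cg\|^2=2\|u_m\|^2+2c^2G^2-\|u_m+cg\|^2.$$

By $\mathbb E\|U\|^2\le Q$ and (3), the right side is at most

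$$-\Big(\frac14-c^2\Big)G^2-\mathbb E\Big[\frac{\|cg-U\|^2}2+\frac{\|U-u_m\|^2}{4H}+\frac{\|u_m+cg\|^2}4\Big]+\frac34\mathcal E.$$

The three vectors in the bracket sum to $2cg$. By Cauchy–Schwarz the bracket is at least $4c^2G^2/(4H+6)$. The whole expression is therefore at most $(-\gamma+12\delta)G^2\le-\gamma G^2/2$. The claim follows from $V(x_0)\le\max\{1/\mu,\tau\}G^2$.

**Part (b).** Strong convexity gives $\phi(x_0)-\min\phi\le2G^2/\mu$. By (3) and (7),

$$\mathbb E\|u_m\|^2\le Q+\mathcal E\le\Big(\frac2{\mu\tau}+20\delta\Big)G^2\le\frac{(1-c)^2}4G^2.$$

Now use $\|\nabla f(x_m)\|_2\le\|u_m\|_2+cG$. □

### C Proof of Theorem 3

**The example.** Put $D=4e^{50}$, $A=12D^2(1+c)^2/c^2$ and $a=hL/32\le1/16$. Set

$$k=\lfloor na/A\rfloor,\qquad p=k/n,\qquad b=ap,\qquad N=\lceil1/b\rceil.$$

For $C$ large, the hypothesis gives $a/(2A)\le p\le a/A$, $b\ge h\mu$ and $m\ge3N$. With $y_\pm=\max\{\pm y,0\}$, define

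$$hf_i(y,z)=\frac a2(y_-^2+z_-^2)+\frac b2(y^2+z^2)+\frac a2\mathbf 1_{\{i\le k\}}(y+z)^2.$$

This sum lies in $\mathcal C_n$ and has minimizer $0$.

Call a point *good at level $\ell>0$* if one coordinate equals $-\ell$ and the other lies in $[\ell,D\ell/a]$. Consider an epoch starting from such a point. By symmetry assume $y_0=-\ell$. Write $s=y_0+z_0\in[0,D\ell/a]$ and $r_t=y_t+z_t-s$. Call step $t$ a *kick* if $\xi_t:=\mathbf 1_{\{i_t\le k\}}$ equals $1$.

**Bounds along every run.** Let $\Psi(y)=(1-b)y+ay_-$, which is nondecreasing. The updates are

$$\begin{aligned}y_{t+1}&=\Psi(y_t)-a\xi_tr_t+c(a+b)\ell-(1+c)bs,\\ z_{t+1}&=\Psi(z_t)-a\xi_tr_t-cbz_0-(1+c)bs.\end{aligned}$$

Put $Y=c\ell/p$. Adding the updates and using $bs\le aD\ell/A$ gives

$$r_{t+1}\ge(1-b-2a\xi_t)r_t+ca\ell-3(1+c)bs\ge(1-b-2a\xi_t)r_t+bY/2.\tag{8}$$

Since $c(a+b)\ell\le2bY$, induction now shows that

$$r_t\ge0,\qquad y_t\le2Y,\qquad z_{t+1}\le\Psi(z_t)-a\xi_tr_t\le(z_t)_+-a\xi_tr_t.\tag{9}$$

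**An amplifying event.** Under either epoch rule, $M\ge m$ has probability at least $1/e$. Condition on such an $M$. Split the final steps into consecutive windows of lengths $N$, $N$ and $J=\lfloor1/a\rfloor\le N$. Require each of the first two windows to contain between $pN/2$ and $2pN$ kicks, and the third to contain exactly one.

As $pN\ge16$, Chebyshev's inequality gives probability at least $3/4$ for each of the first two requirements. The third has probability $Jp(1-p)^{J-1}\ge p/(4a)$. Including $M\ge m$, the event has probability at least $p/(24a)$.

On this event, the sum of $b+2a\xi_t$ over the three windows is at most $11bN+2a\le23$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product of the corresponding factors in (8) is at least $e^{-46}$. The increments $bY/2$ from the first window therefore ensure $r_t\ge e^{-46}Y/2$ throughout the other two.

The terms $a\xi_tr_t$ in the second window sum to at least $e^{-46}Y/4\ge Y/D\ge D\ell/a\ge z_0$. By (9), $z\le0$ at the end of that window. The last kick then gives $z\le-e^{-46}aY/2$. Afterwards $|z|$ retains at least the fraction $(1-a-b)^J\ge e^{-4}$ of its value. Thus

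$$\ell':=-z_M\ge2aY/D.$$

Also $y_M\ge\ell'$ because $r_M,s\ge0$, and $y_M\le2Y\le D\ell'/a$. So the new snapshot is good at level $\ell'$.

Assign level $0$ to points that are not good. From level $\ell$, the expected square of the next level is at least

$$\frac p{24a}\Big(\frac{2ac\ell}{Dp}\Big)^2\ge\frac{c^2A}{6D^2}\ell^2\ge2\ell^2.$$

Starting from $(-1,1)$ gives $\mathbb E\|\tilde x^S\|^2\ge2^S$. □

### D Proof of Theorem 4

Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product.

**Step 1: a spiral that reverses the velocity.** Since $\frac12<c<1$, we have $0<1/c-1<1$. As $\cos^J(\pi/J)\to1$, we can choose $J\ge3$ so that

$$\omega=(1/c-1)^{1/J}e^{\mathrm i\pi/J}\qquad\text{satisfies}\qquad|\omega|<\cos(\pi/J).$$

Note that $1-\omega^J=1/c$.

Define a path by $\zeta(t)=t$ for $t\le0$, which we call phase $0$. In phase $j=1,\dots,J$ it moves with velocity $\omega^j$ for time $\beta^j$. Let $q_j$ be the affine function with gradient $-\omega^j$ for which the gap

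$$-\int_0^t|\zeta'|^2-q_j(\zeta(t))$$

vanishes during phase $j$. During phase $k$, this gap has derivative $\langle\omega^j-\omega^k,\omega^k\rangle$. The derivative is negative if $k<j$, equals $|\omega|^{2j+1}(\cos(\pi/J)-|\omega|)>0$ if $k=j+1$, and is always at least $-2$. For small $\beta>0$, the gain in phase $j+1$ exceeds all later losses. The gap is then positive outside phase $j$.

Consequently $P(z)=\operatorname{Re}z+\max_{0\le j\le J}q_j(z)$ satisfies $\zeta'\in1-\partial P(\zeta)$ almost everywhere, and $\nabla P=1/c$ near the endpoint of $\zeta$. The affine piece of $P$ with $j=0$ is zero. The other pieces have gradients $1-\omega^j$, with real part at least $1-|\omega|$ and modulus at most $2$.

**Step 2: smoothing.** Let $w$ be the convolution of $P$ with a smooth probability density supported in the disc of radius $\epsilon\le1$ about $0$. Then $w\ge0$ is convex, has Lipschitz gradient, and satisfies $|w-P|\le2\epsilon$. Moreover:

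- (i) $|\nabla w|\le C_0\operatorname{Re}\nabla w$, where $C_0=2/(1-|\omega|)$.
- (ii) For every $R$, we have $\nabla w(z-t)=0$ whenever $|z|\le R$ and $t$ is a large enough real number, uniformly in $\epsilon$.

Let $z(t)$ solve $z'=1-\nabla w(z)$ and equal $t$ for all sufficiently negative $t$, as (ii) allows. The subgradient inequalities for $w$ and $P$ give $\frac d{dt}|z-\zeta|^2\le8\epsilon$. So for small $\epsilon$, the solution reaches a point $z^*$ near which $\nabla w=1/c$. Fix such an $\epsilon$. Fix a closed disc $\mathcal D$ about $z^*$, of radius $r\le1$, in the interior of that region. Shift time so that $z(0)=z^*$.

Let $\Phi_t$ be the flow of $y'=-1-\nabla w(y)$, which is nonexpansive. Along it, (i) gives $\frac d{dt}w\le-|\nabla w|/C_0$. Hence $|\Phi_t(y)+t|\le|y|+C_0w(y)$. There is therefore an $R$ with

$$|z(-t)+t|\le R,\qquad|\Phi_t(y)+t|\le R\qquad(t\ge0,\ y\in\mathcal D).$$

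**Step 3: two opposite copies.** For large $T$, put $a^*=-(z(-T)+\Phi_T(z^*))/2$, so that $|a^*-T|\le R$. For $|a-a^*|\le r$, define the even convex function

$$F_a(x)=w(x-a)+w(-x-a)+\tfrac{\mu_0}2|x|^2.$$

Take $y\in\mathcal D$ and consider the two curves

$$t\mapsto-a-\Phi_t(y),\qquad t\mapsto a+z(t-T),\qquad0\le t\le T.$$

On the first, $x-a$ is within $3R+2$ of $-(2T-t)$. On the second, $-x-a$ is within $3R+2$ of $-(T+t)$. Fix $T$ so large that, by (ii), the corresponding term of $\nabla F_a$ vanishes near each curve, and so large that $a+y\ne0$. When $\mu_0=0$, we then have $\nabla F_a(-a-y)=-1/c$, and both curves solve

$$x'=-\nabla F_a(x)-c\nabla F_a(-a-y).\tag{10}$$

**Step 4: closing the discrete orbit.** Apply Euler's method to (10) with step $h'=2T/m$. Let $X_1(y,a)$ be the result of $\lfloor m/2\rfloor$ steps from $-a-y$. Let $X_2(y,a)$ be the result of $\lceil m/2\rceil$ steps from $a+z(-T)$.

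The vector fields are uniformly Lipschitz. So as $m\to\infty$ and $\mu_0\to0$, we have $X_1\to-a-\Phi_T(y)$ and $X_2\to a+z^*$, uniformly in $(y,a)$. The continuous map

$$(y,a)\mapsto\big(X_2-a,\ \tfrac12(a+X_1-z(-T))\big)$$

thus converges uniformly to $\big(z^*,-\frac12(\Phi_T(y)+z(-T))\big)$. The second entry of this limit is within $r/2$ of $a^*$.

Hence, for one fixed small $\mu_0>0$ and all $m\ge m_0$, the map sends $\mathcal D\times\{|a-a^*|\le r\}$ into itself. Brouwer's theorem gives a fixed point, at which $X_1=a+z(-T)$ and $X_2=a+y$. The two halves join to form an epoch of Alg. 1 from $-(a+y)$ to $a+y$. Since $F_a$ is even, the next epoch returns.

The function $F_a$ is $\mu_0$-strongly convex and $L_0$-smooth, with $L_0$ independent of $m$. Enlarge $m_0$ so that $h'L_0\le1$. Near either snapshot, $\nabla F_a(x)-\mu_0x$ is constant. The distance $\sigma_t$ between two runs started there obeys

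$$\sigma_{t+1}\le(1-h'\mu_0)\sigma_t+ch'\mu_0\sigma_0.$$

As $c<1$, the epoch map is a local contraction, and the cycle is attracting.

Finally take $f_i=(2T/\tau)F_a$, on which step $h$ produces the same iterates. This sum lies in $\mathcal C_n$ if $2TL_0\le K\le2T\mu_0\kappa$. For large $C$ these inequalities hold, and $m\ge K/2\ge m_0$. □

### E Proof of Theorem 5

Continue the inner iteration indefinitely, independently of $M$. If $Z_t,Y_t,b\ge0$ are numbers, then

$$Z_{t+1}-Z_t\le\frac{Z_t-Y_t+b}m\ \text{ for all }t\quad\Longrightarrow\quad\mathbb EY_M\le Z_0+b.\tag{11}$$

To see this, multiply by $(\frac m{m+1})^{t+1}$ and telescope.

For (a) and (b), set

$$\Lambda_t=f(x_t)-f^*+\frac{\|d_t\|^2}{8\tau},\qquad V=f-f^*+\frac\tau2\|\nabla f\|^2,\qquad\vartheta=\frac{hL}2+\frac1{8m}.$$

We use smoothness, the identity $2\langle\nabla f(x_t),u_t\rangle=\|\nabla f(x_t)\|^2+\|u_t\|^2-c^2G^2$, and the bound $|\langle u_t,d_t\rangle|/(4\tau)\le\|u_t\|^2/4+\|d_t\|^2/(16\tau^2)$. They give

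$$\mathbb E_t\Lambda_{t+1}-\Lambda_t\le\frac{\Lambda_t-V(x_t)+\tau c^2G^2/2}m+hR_t,\qquad R_t=\vartheta\,\mathbb E_t\|v_t\|^2-\frac{\|u_t\|^2}4-\frac{\|d_t\|^2}{16\tau^2}.$$

We apply (11) with $Z_t=\mathbb E\Lambda_t$ and $Y_t=\mathbb EV(x_t)$.

**Part (a).** Here $\mathbb E_t\|v_t\|^2\le\|u_t\|^2+L^2\|d_t\|^2$. The parameters satisfy $\vartheta\le1/4$ and $16\vartheta K^2\le1$, so $R_t\le0$. By (11),

$$\mathbb EV(x_M)\le V(x_0)-\tfrac\tau2(1-c^2)G^2.$$

For the first epoch, where $c=0$, this says $\mathbb EV(\tilde x^1)\le f(\tilde x^0)-f^*$. Sum over the later epochs, and use $V\ge\frac\tau2\|\nabla f\|^2$ at $\tilde x^S$ and $\tau=n^{1/3}/(4L)$.

**Part (b).** Put $\chi=\sqrt{1-c^2}$, $m=n$ and $hL=\chi/(8\sqrt n)$. Then $\vartheta\le3/16$ and $\vartheta K\le\chi/32$. By (6), $\mathbb E_t\|v_t\|^2\le\|u_t\|^2+L(\|u_t\|+2G)\|d_t\|$. Maximizing over $\|d_t\|$ gives

$$R_t\le-\|u_t\|^2/16+4\vartheta^2K^2(\|u_t\|+2G)^2\le\chi^2G^2/32.$$

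By (11),

$$\mathbb EV(x_M)\le V(x_0)-\tfrac14\tau\chi^2G^2\le\big(1-\tfrac14\chi^2\min\{1,\mu\tau\}\big)V(x_0).$$

Since $V$ is comparable to $\|x-x^*\|^2$ uniformly over $\mathcal C_n$, this factor bounds $\rho$. Now use $\mu\tau=\chi\sqrt n/(8\kappa)$.

**Part (c).** Let $\alpha=-c\in[0,1)$ and $D(x)=\langle\nabla f(x),x-x^*\rangle-f(x)+f^*$. Then

$$D(x)\ge\frac\mu2\|x-x^*\|^2,\qquad\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2LD(x).$$

Convexity gives $\langle g,x_t-x^*\rangle\le f(x_t)-f^*+D(x_0)$. Hence $\langle u_t,x_t-x^*\rangle\ge D(x_t)-\alpha D(x_0)$.

Apply $\mathbb E\|X-(1+c)\mathbb EX\|^2\le\mathbb E\|X\|^2$, which is Eq. 4 of Bi and Gunn [2019], to $X=\nabla f_i(x_0)-\nabla f_i(x^*)$. This yields $\mathbb E_t\|v_t\|^2\le4L(D(x_t)+D(x_0))$. With $hL=(1-\alpha)/8$,

$$\mathbb E_t\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-h\tfrac{3+\alpha}2D(x_t)+h\tfrac{1+3\alpha}2D(x_0).$$

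Let $V'(x)=\|x-x^*\|^2+\tau\frac{3+\alpha}2D(x)$. By (11), $\mathbb EV'(x_M)\le V'(x_0)-(1-\alpha)\tau D(x_0)$. Choose $m=\lceil1/(h\mu)\rceil=O(\kappa)$. Then $V'\le4\tau D$, so $\rho\le1-(1-\alpha)/4$. □

### F Proof of Corollary 1

**Upper bounds.** The quantities contracted in Theorem 2 are comparable to $\|x-x^*\|^2$ uniformly over $\mathcal C_n$, so their contraction factors bound $\rho$.

For $c\le1/2$, take $m=n$ and $hL=\sqrt{\gamma/(72Hn)}$. For large $n$ this gives $\delta\le\gamma/24$, and hence

$$W=O\big(n/\gamma+\kappa\sqrt{nH}/\gamma^{3/2}\big).$$

Here $\gamma=\Theta(1)$ if $c<1/2$, and $\gamma=\Theta(1/\log n)$ if $c=1/2$.

For $c<1$, Theorem 2(b) applies with $hL=(1-c)^2/(800\kappa H)$ and $m=\lceil C\kappa^2\log\kappa\rceil$. For every $c$, taking $m=1$ and $(1+c)h=1/L$ gives gradient descent and $W=O(n\kappa)$. Theorem 5 covers random epochs.

**Lower bounds.** Let $c>0$ and $\rho<1$. If $hL\ge2$ then $|q(L)|\ge1$ in (2), so we must have $hL<2$. Under either epoch rule,

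$$\mathbb Eq(\mu)\ge1-\frac{(1+c)K}\kappa,\qquad\mathbb Eq(L/2)\le\frac{1+c}{1+K/2}-c.\tag{12}$$

Use the first inequality if $K\le\kappa/(2+2c)$. Otherwise the second gives $\mathbb Eq(L/2)\le-c/2$ for large $\kappa$. In both cases $\log(1/\rho)=O(\min\{1,K/\kappa\})$.

Theorem 3 forces $m=K/(hL)=\Omega(K\min\{K,\kappa,n\})$. Therefore

$$\frac{n+2m}{\log(1/\rho)}=\Omega\Big(n+\frac{n\kappa}K+\kappa\min\{K,\kappa,n\}\Big).\tag{13}$$

It remains to evaluate (13) in each range.

- For every $c>0$, (13) is $\Omega(n+\sqrt n\kappa)$. Use its first term if $\kappa\le\sqrt n$, its second if $K\le\sqrt n$, and its third otherwise.
- For $\frac12<c<1$ with fixed epochs, Theorem 4 forces $K<C$ or $K>\kappa/C$. Either gives $\Omega(n+\kappa\min\{n,\kappa\})$.
- For $c=1$ with fixed epochs, (13) suffices if $K\le2\log\kappa$. Otherwise $q(L/2)\le-1+2e^{-K/2}\le-1+2/\kappa$, so $\log(1/\rho)=O(1/\kappa)$.
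- For $c>1$, the second inequality in (12) forces $K=O(1)$, which gives $\Omega(n\kappa)$. □

## References

- J. Bi and S. R. Gunn. A stochastic gradient method with biased estimation for faster nonconvex optimization. arXiv:1905.05185, 2019.
- J. Bi and S. R. Gunn. A variance controlled stochastic method with biased estimation for faster non-convex optimization. arXiv:2102.09893, 2021.
- A. Daniilidis, O. Ley and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *J. Math. Pures Appl.*, 2010.
- D. Driggs, J. Liang and C.-B. Schönlieb. On biased stochastic gradient estimation. *JMLR*, 2022. Cited from arXiv:1906.01133, Table 2.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- B. Goujaud, A. Dieuleveut and A. Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.
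- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
- L. Lei and M. I. Jordan. Less than a single pass: stochastically controlled stochastic gradient. *AISTATS*, 2017.
- M. Morin and P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. *Numerical Algorithms*, 2022.
- S. J. Reddi, A. Hefny, S. Sra, B. Póczos and A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- R. Tamizholi, S. Chandak and R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.
- S. Xiao, S. Park and S. Vlaski. Convergence analysis of alpha-SVRG under strong convexity. arXiv:2503.12454, 2025.
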